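# FEDCOPRO: CORE-AND-PROBE CLIENT SELECTION WITH MINIMAX HYPERVOLUME REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated learning server must learn two qualities of every client, validity and utility, while admitting at most $K$ clients per round. The main theorem of FedSUV bounds the resulting hypervolume regret by $\tilde O(KG/\epsilon^2)$, where $G$ is the effective dimension of the two models and $\epsilon$ is a dominance gap. We introduce FedCoPro, whose regret after $T$ rounds is
$$\tilde O\Big(1+\sqrt{GT/K}+\min\big\{(GT^2/K^2)^{1/3},\ \sqrt{GT}\big\}\Big)$$
without any gap assumption. A matching lower bound for linear models of dimension $\Omega(\log K)$ shows that all three regimes are unavoidable. If the Pareto front has $p\le K$ clients, the same algorithm has regret $\tilde O\big(\epsilon^{-1}(1+G/\min\{K,\,1+K-p+K^2\epsilon\})\big)$, which is optimal for linear models of dimension $\Omega(K)$. For clients without features, we determine the rates for every fixed number of objectives.

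## 1 INTRODUCTION

In federated learning (FL), limited bandwidth allows only a few clients to train in each round. Two unknown quantities determine the value of a client. Its *validity* is the probability that it finishes on time, and its *utility* measures how much its data help the model. FedSUV (Anonymous) estimates the first with a linear model and the second with a Gaussian process (GP). It scores a selection by the area, or hypervolume, that the selection dominates in the validity–utility plane. Its main result, Theorem 5.5 of that paper, states that with high probability
$$\mathrm{Regret}_T\le \frac{4K(\alpha^2dC_T+\beta_T\gamma_TC)}{\epsilon^2}. \tag{1}$$
Here $d$ is the feature dimension, $\gamma_T$ is the information gain, and $\alpha,\beta_T,C_T,C$ are at most logarithmic.

Bound (1) is vacuous when two clients are nearly tied. It also deteriorates as $K$ grows, although a larger budget provides more feedback. This paper asks how the regret really depends on the budget, the horizon and the gap.

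The answer rests on a geometric fact: giving up one of $K$ slots loses at most $1/K^2$ of the area. The server can therefore buy observations cheaply. FedCoPro keeps a small *core* of clients that is nearly optimal and fills the other slots with *probes*. One obstacle is that a client cannot occupy two slots in a round, so a few clients may remain poorly estimated. We add a small *hedge* to the core, which makes the comparison of selections insensitive to those clients.

Our contributions are threefold. First, we prove a gap-free regret bound that adapts to the shape of the Pareto front. Second, for the same algorithm, we improve (1) by a factor of at least $K/\epsilon$, up to logarithms. Third, we prove lower bounds that identify the minimax regret, including an intermediate $T^{2/3}$ regime, and we extend this characterization to more objectives.

## 2 RELATED WORK

The relevant literature falls into three groups: multi-objective bandits, exploration methods, and hypervolume geometry.

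Multi-objective bandit methods often aim to identify the Pareto set (Zuluaga et al., 2013; Auer et al., 2016; Kone et al., 2025). Our commitment test uses the shrinking rectangles of Zuluaga et al., as FedSUV does. The work closest to ours is Gutowski et al. (2026), who select $K$ of $N$ arms with $M$ objectives. Their greedy optimistic algorithm has $(1-1/e)$-approximate hypervolume regret $\tilde O(M\sqrt{NKT})$, together with a gap-dependent bound. Wang et al. (2026) bound the noise-free simple regret of a fixed-size selection through Lipschitz continuity of the hypervolume, which we also use. Shi (2026) studies a different protocol, in which several arms are probed and one is executed.

Exploration in phases of nonadaptive samples is standard. We follow Li & Scarlett (2022) and use the fixed-design confidence bound of Vakili et al. (2021). Contal et al. (2013) devote part of each batch to pure exploration. Seldin et al. (2014) show that paying for observations leads to $T^{2/3}$ rates. Their price is part of the model, whereas ours arises from the Pareto front. Our lower bounds adapt the change-of-measure argument of Auer et al. (2002).

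Hypervolume geometry is well understood in the plane. Bringmann & Friedrich (2013) show that the least contribution among $K$ points is $O(K^{-2})$. An optimal subset can be found by dynamic programming (Bringmann et al., 2014; Kuhn et al., 2016), and the underlying Monge property makes its value concave in the subset size (Aggarwal et al., 1994). We reprove the forms that we need. Our hedge is a localized version of the grid covers of Papadimitriou & Yannakakis (2000).

## 3 PROBLEM FORMULATION

This section fixes the feedback model and the regret. Client $i\in\mathcal N=\{1,\dots,N\}$ has a known feature vector $\mathbf x_i\in\mathbb R^d$ with $\|\mathbf x_i\|\le1$ and an unknown mean $h_i=(v_i,u_i)$. In round $t$, the server selects a set $\mathcal A_t$ of at most $K\le N$ distinct clients. For each of them it observes both coordinates with additive noise. The noise vectors are independent across clients and rounds.

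The validity is $v_i=\boldsymbol\theta\cdot\mathbf x_i$ with $\|\boldsymbol\theta\|\le B$. Its noise is $1$-sub-Gaussian, which covers binary feedback. The utility is $u_i=u(\mathbf x_i)$. For a known kernel $\kappa$ with $\kappa(\mathbf x,\mathbf x)\le1$, we allow either of two models:

- **GP model.** The function $u$ is drawn from a GP with known mean and kernel $\kappa$, and its noise is $N(0,\sigma^2)$. The function $u$, the utility noises and the validity noises are mutually independent.
- **Fixed model.** The function $u$ has norm at most $B$ in the reproducing kernel Hilbert space of $\kappa$, and its noise is $\sigma$-sub-Gaussian.

The constants $B$ and $\sigma>0$ are known, and we put $\bar\sigma=\max\{1,\sigma\}$.

Let $\preceq$ be the coordinatewise order, and let $\prec$ mean strict inequality in every coordinate. A set $A$ *covers* a point $y\in(0,1]^2$ if $y\preceq h_i$ for some $i\in A$. Let $V(A)$ be the covered area, and define
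$$V_k=\max_{|A|\le k}V(A),\qquad r(A)=V_K-V(A),\qquad \mathrm{Regret}_T=\sum_{t=1}^T r(\mathcal A_t).$$
For means in $[0,1]^2$, as assumed in the proof of (1), this is the regret of FedSUV against the best feasible selection.

The Pareto set $\mathcal P$ consists of the clients $i$ for which no $i'$ has $h_i\prec h_{i'}$, and $p=|\mathcal P|$. The gap $\epsilon$ is the largest number in $(0,1]$ such that each client outside $\mathcal P$ is exceeded by some client by at least $\epsilon$ in every coordinate. The gap in (1) is a minimum over *all* strictly ordered pairs, so it is no larger than ours for means in $[0,1]^2$.

Throughout, $c$ and $c'$ denote positive absolute constants. The notation $\tilde O$ hides the dependence on $B,\sigma$ and logarithms of $N,K,T,1/\delta$.

## 4 FEDCOPRO: FRAMEWORK DESIGN

We first define the price of exploration (§4.1), then the confidence regions (§4.2), and finally the selection procedure (§4.3).

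### 4.1 PRICING THE SLOTS

The price of giving up $f\in\{0,\dots,K\}$ slots is
$$\lambda(f)=V_K-V_{K-f}.$$
At accuracy $\Delta$, the server would like to free as many slots as it can buy for a price of order $\Delta$. FedCoPro does this without knowing $\lambda$, $p$, $\epsilon$ or $T$.

### 4.2 ESTIMATING THE UNCERTAINTY

Let $D$ be a list of clients, possibly with repetitions. Let $\mathbf K_D$ be its kernel matrix, and let $\mathbf k_D(i)$ be the vector of kernel values between $i$ and the entries of $D$. Put
$$\sigma_u^2(i\mid D)=\kappa(\mathbf x_i,\mathbf x_i)-\mathbf k_D(i)^\top(\mathbf K_D+\sigma^2I)^{-1}\mathbf k_D(i).$$
The ridge estimate from observations $\mathbf y$ at $D$ is $\mathbf k_D(i)^\top(\mathbf K_D+\sigma^2I)^{-1}\mathbf y$. For validity, define $\sigma_v^2(i\mid D)$ and the ridge estimate in the same way, with kernel $\mathbf x\cdot\mathbf x'$ and with $1$ in place of $\sigma$. Extending $D$ never increases either variance.

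With $\gamma_n=\max_{|D|=n}\frac12\log\det(I+\sigma^{-2}\mathbf K_D)$, define
$$G_n=2d\log\Big(1+\frac nd\Big)+\frac{2\gamma_n}{\log(1+\sigma^{-2})},\qquad \beta_n=\Big(B+\sqrt{2\log(16Nn^2/\delta)}\Big)^2 .$$
In the notation of (1), $G_T=dC_T+C\gamma_T$. The confidence width in phase $j$ is
$$w_j(i\mid D)=\sqrt{\beta_j}\,\max\{\sigma_v(i\mid D),\sigma_u(i\mid D)\}.$$

Each client also has a rectangle $R(i)$, initially $\mathbb R^2$, which is the intersection of all squares recorded for it. After the $n$-th observation of client $i$, we record the square of half-side $\bar\sigma\sqrt{\beta_n/n}$ around its sample mean. Further squares are recorded at the end of each phase.

### 4.3 ONLINE LEARNING PROCESS

Phase $j\ge1$ has target accuracy $\Delta_j=2^{-j}$, a candidate set $\mathcal X_j$ and a core $\mathcal C_j$. Initially $\mathcal X_1=\mathcal N$ and $\mathcal C_1=\emptyset$. Put
$$f_j=K-|\mathcal C_j|,\qquad m_j=\max\{1,f_j\}.$$
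The stages are described below and summarized in Appendix A.

**Planning.** Try the lengths $n=1,2,\dots$ in turn. For each $n$, start with an empty list $D$. While some $i\in\mathcal X_j$ has $w_j(i\mid D)>\Delta_j$ and occurs fewer than $n$ times in $D$, append it. For the final list, write $w_i=w_j(i\mid D)$ and $\mathcal S=\{i\in\mathcal X_j:w_i>\Delta_j\}$. Accept $n$ if
$$|D|\le m_jn\qquad\text{and}\qquad\sum_{i\in\mathcal S}w_i\le m_j\Delta_j/648. \tag{2}$$
Let $n_j,D_j,\mathcal S_j$ belong to the first accepted length. The clients in $\mathcal X_j\setminus\mathcal S_j$ are called *resolved*.

**Selecting.** Sort $D_j$ so that equal entries are adjacent, and deal its entries cyclically to $n_j$ rounds. Each round receives at most $m_j$ probes, all distinct.

- If $f_j\ge1$, or the round has no probe, select $\mathcal C_j$ together with the probes.
- Otherwise the round has exactly one probe. Select a set that contains it and was plausible in phase $j-1$, as defined below. If there is none, select the probe alone.

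At the end of the phase, compute estimates $\hat h_i=(\hat v_i,\hat u_i)$ by ridge regression on the probes of this phase only. In the GP model, take $\hat u_i$ instead to be the posterior mean given all observations. For each $i\in\mathcal X_j$, record the square of half-side $w_i$ around $\hat h_i$. Let $\hat V$ denote the area computed from $\hat h$.

**Hedging.** Divide $(0,1]$ into cells $I_e=((e-1)\Delta_j,e\Delta_j]$. Mark $I_e$ if it meets $[\hat v_i-w_i,\hat v_i+w_i]$ for some $i\in\mathcal S_j$. For each marked cell, take a client of largest $\hat u$ among the resolved clients with $\hat v\ge e\Delta_j$, if there is one. Repeat with the two coordinates exchanged. The hedge $\mathcal H_j$ consists of the clients taken, together with $\mathcal S_j$.

**Eliminating.** Call $A$ *admissible* if $\mathcal H_j\subseteq A\subseteq\mathcal X_j$ and $|A|\le K$. An admissible set is *plausible* if its value $\hat V$ is within $9\Delta_j$ of the largest value of an admissible set. Let $\mathcal C_{j+1}$ be a plausible set of minimum size. If $\mathcal H_j=\emptyset$, let $\mathcal X_{j+1}$ be the union of the plausible sets. Otherwise let $\mathcal X_{j+1}=\mathcal X_j$.

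**Committing.** Before every round of phase $j$, compute
$$\mathcal Y=\{i\in\mathcal X_j:\ \text{no } i'\in\mathcal X_j\text{ has }\max R(i)\prec\min R(i')\}.$$
If $|\mathcal Y|\le K$, select $\mathcal Y$ in all remaining rounds. The test is skipped if some rectangle is empty.

A phase takes time polynomial in $N$, $d$ and its length. Indeed, it suffices to maximize $\hat V$ over sets of bounded size that contain a prescribed set, either $\mathcal H_j$ or a singleton. Sort the maximal estimated points by validity. The new area added by a chosen point then depends only on the previous chosen point and the prescribed set. This is a longest-path problem in an acyclic graph with a bound on the number of edges.

## 5 THEORETICAL RESULTS

We begin with the accuracy reached in each phase and then analyze the cores and the elimination. These results yield the regret bounds. We end with lower bounds and the extension to more objectives. All proofs are in Appendix B.

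### 5.1 UNCERTAINTY REDUCTION

Let $\mathcal G$ be the event that every recorded square contains the mean of its client.

**Theorem 5.1.** *We have $\mathbb P(\mathcal G)\ge1-\delta$. Planning always terminates, and every length $n$ rejected in phase $j$ satisfies*
$$m_jn\Delta_j^2<648\,\beta_jG_{m_jn}. \tag{3}$$

An unresolved client may have an error much larger than $\Delta_j$. Theorem 5.2 shows that the hedge cancels this error when two selections are compared.

**Theorem 5.2.** *We have $|\mathcal H_j|\le m_j/72$. On $\mathcal G$, any two admissible sets of phase $j$ satisfy*
$$\big|\,(V(A)-V(A'))-(\hat V(A)-\hat V(A'))\,\big|\le8\Delta_j. \tag{4}$$

### 5.2 ELIMINATION ANALYSIS

The next lemma collects the geometric facts credited in §2.

**Lemma 5.3.** *The function $\lambda$ is nondecreasing and convex, with $\lambda(0)=0$. It vanishes for $f\le K-p$, and $\lambda(f)\le4f/K^2$ for $f\le K/2$.*

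Put $\Delta_0=1$ and $\mathcal H_0=\emptyset$. Let $g_j=\max\{f:\lambda(f)\le\Delta_j\}$ be the number of affordable slots. FedCoPro frees at least half of them.

**Theorem 5.4.** *On $\mathcal G$, the following hold in every phase $j$.*

*(a) Every set $A$ with $|A|\le K$ and $r(A)\le\Delta_{j-1}$ is contained in $\mathcal X_j$.*

*(b) The core $\mathcal C_j$ and every set selected in the phase have regret at most $36\Delta_j$.*

*(c) $f_j\ge g_{j-1}/2\ge|\mathcal H_{j-1}|$.*

*Moreover, all rounds after commitment have zero regret.*

### 5.3 REGRET PERFORMANCE

Our main theorem says that FedCoPro competes with the best number $m$ of probes per round.

**Theorem 5.5.** *With probability at least $1-\delta$, the following hold for all $T\ge1$ and all $m\in\{1,\dots,K\}$.*

*(i) On every instance,*
$$\mathrm{Regret}_T\le c\Big(1+T\lambda(m-1)+\sqrt{\beta_TT\,G_{mT}/m}\Big).$$

*(ii) If $p\le K$ and $\lambda(m-1)\le\epsilon/8$, then*
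$$\mathrm{Regret}_T\le\frac{c\,\beta_T}{\epsilon}\Big(\bar\sigma^2+\frac{G_{mT}}m\Big).$$

*(iii) If every suboptimal feasible set has regret at least $r_{\min}>0$, then $\mathrm{Regret}_T\le c(1+\beta_TG_T/r_{\min})$.*

To make the rates explicit, put $s=1+\max\{0,K-p\}$ and define
$$\mu(z)=\min\{K,\ s+K^2z\},$$
$$\Psi(\Gamma)=\min\bigg\{T,\ 1+\sqrt{\frac{\Gamma T}K}+\min\Big\{\Big(\frac{\Gamma T^2}{K^2}\Big)^{1/3},\sqrt{\frac{\Gamma T}s}\Big\}\bigg\}.$$

**Corollary 5.6.** *On the same event, $\mathrm{Regret}_T\le c\,\Psi(\beta_TG_{KT})$. If $p\le K$, then also*
$$\mathrm{Regret}_T\le\frac{c\,\beta_T}{\epsilon}\Big(\bar\sigma^2+\min\Big\{G_T,\frac{G_{KT}}{\mu(\epsilon)}\Big\}\Big). \tag{5}$$

The condition $p\le K$ is not stated alongside (1), but the proof of (1) charges no regret once only Pareto-optimal clients remain. Part (iv) below shows that no algorithm can satisfy (1) without a restriction of this kind.

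### 5.4 LOWER BOUNDS

A *linear instance* has binary feedback and two linear objectives with parameters of norm at most $2$. It belongs to the fixed model, with $G_n=O(d\log(1+n/d))$.

**Theorem 5.7.** *Fix any algorithm and any $T\ge1$. In (i)–(iii), let $1\le p\le K$ and $d\ge2+16\log(8K)$, and consider linear instances with at most $9K+d$ clients.*

*(i) On some instance with $|\mathcal P|=p$, $\mathrm{Regret}_T\ge c'\Psi(d)$ with probability at least $1/2$.*

*(ii) Let $0<\epsilon\le1/16$. On some instance with $|\mathcal P|=p$ and gap at least $\epsilon$, with probability at least $1/2$,*
$$\mathrm{Regret}_T\ge c'\min\Big\{\epsilon T,\ \frac d{\epsilon\,\mu(\epsilon)}\Big\}.$$

*(iii) If $|\mathcal P|$ is unrestricted, the bound in (i) with $s=1$ holds even when the utilities are known.*

*(iv) On some instance with $K=1$, $p=2$, $N=d=3$, $\epsilon=1/4$ and known utilities, $\mathrm{Regret}_T\ge\sqrt T/32$ with probability at least $1/4$.*

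Known utilities are a GP with zero kernel, so (iii) and (iv) also apply to the GP model.

Corollary 5.6 and part (i) show that $\Psi(d)$ is, up to logarithms, the minimax regret over linear instances with at most $p$ Pareto clients. For unrestricted fronts, apart from the additive $1$ and the cap $T$, this rate is
$$\begin{cases}\sqrt{dT/K}, & T\le dK,\\ d^{1/3}(T/K)^{2/3}, & dK\le T\le dK^4,\\ \sqrt{dT}, & T\ge dK^4.\end{cases}$$

### 5.5 MORE OBJECTIVES

Now let the clients have no features and arbitrary means in $[0,1]^M$, where $M\ge2$. The noise is independent across rounds and $1$-sub-Gaussian in each coordinate, and $V$ denotes $M$-dimensional volume. Put $a=M/(M-1)$. Replace $K^2$ by $K^a$ in $\mu$ and $\Psi$, and take $\beta_n=2\log(8MNn^2/\delta)$.

**Theorem 5.8.** *With probability at least $1-\delta$, a variant of FedCoPro satisfies $\mathrm{Regret}_T\le c\,\Psi(M^2\beta_TN)$ for all $T$. If $p\le K$, it also satisfies $\mathrm{Regret}_T\le cM^2\beta_TN/(\epsilon\mu(\epsilon))$.*

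*Conversely, for every $N\ge9K$, the lower bounds in Theorem 5.7(i) and (ii) hold in this model with $N$ in place of $d$ and with $c'$ depending only on $M$.*

## 6 COMPARISONS

Our evaluation is analytical. Table 1 omits logarithms and writes $G$ for both $G_T$ and $G_{KT}$. This is appropriate when the information gain is polylogarithmic, as FedSUV assumes.

**Table 1:** Regret bounds.

| Setting | Earlier bound | This paper | Matching lower bound |
|---|---|---|---|
| Two models, $p\le K$ | $KG/\epsilon^2$ (FedSUV) | $\epsilon^{-1}(1+G/\mu(\epsilon))$ | linear, $d=\Omega(\mu(\epsilon)+\log K)$, large $T$ |
| Two models, no gap | none in FedSUV | $\Psi(G)$ | linear, $d=\Omega(\log K)$ |
| $M$ objectives, no features | $M\sqrt{NKT}$, approximate regret (Gutowski et al.) | $\Psi(M^2N)$, exact regret | fixed $M$, $N\ge9K$ |

**Size of the improvement.** Up to logarithms, (5) improves (1) by at least $K/\epsilon$ for every kernel. In the setting of Table 1 with $G\ge\mu(\epsilon)$, the factor is $K\mu(\epsilon)/\epsilon\ge\min\{K^2/\epsilon,K^3\}$. In the last row, the gain is at least of order $\sqrt K$, and the benchmark is the true optimum.

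**Limitations.** We do not claim optimality for each individual kernel. We also do not show that the term $\bar\sigma^2\beta_T/\epsilon$ in (5) is necessary. For $M\ge3$, our algorithm needs exact hypervolume subset selection, which is NP-hard (Bringmann et al., 2017) and which the greedy method of Gutowski et al. avoids.

## 7 CONCLUSIONS

The hypervolume regret of client selection is governed by the price of freeing slots for exploration. FedCoPro adapts to this price and hedges against the clients that it cannot estimate quickly. Its bounds improve as the budget grows, and the lower bounds show that the three resulting regimes belong to the problem itself.

## REFERENCES

A. Aggarwal, B. Schieber, and T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete & Computational Geometry*, 1994.

Anonymous. FedSUV: Validity and utility-guided client selection for federated learning. Manuscript.

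P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

P. Auer, C.-K. Chiang, R. Ortner, and M. Drugan. Pareto front identification from stochastic bandit feedback. In *AISTATS*, 2016.

K. Bringmann, S. Cabello, and M. Emmerich. Maximum volume subset selection for anchored boxes. In *SoCG*, 2017.

K. Bringmann and T. Friedrich. Approximation quality of the hypervolume indicator. *Artificial Intelligence*, 2013.

K. Bringmann, T. Friedrich, and P. Klitzke. Two-dimensional subset selection for hypervolume and epsilon-indicator. In *GECCO*, 2014.

E. Contal, D. Buffoni, A. Robicquet, and N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. In *ECML PKDD*, 2013.

N. Gutowski, F. Chhel, A. Letard, and S. Lamprier. Top-$k$ Pareto bandits: Hypervolume regret for multi-objective slate selection. arXiv:2607.26273, 2026.

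C. Kone, E. Kaufmann, and L. Richert. Bandit Pareto set identification in a multi-output linear model. arXiv:2507.04255, 2025.

T. Kuhn, C. Fonseca, L. Paquete, S. Ruzika, M. Duarte, and J. Figueira. Hypervolume subset selection in two dimensions: Formulations and algorithms. *Evolutionary Computation*, 2016.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In *AISTATS*, 2022.

L. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 1949.

C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In *ICML*, 2014.

M. Shi. Probe-then-commit multi-objective bandits: Theoretical benefits of limited multi-arm feedback. arXiv:2602.03175, 2026.

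N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. In *NeurIPS*, 2021.

H. Wang, J. Branke, and M. Poloczek. MOBO-CAPS: Multi-objective Bayesian optimization with cardinality-aware Pareto selection. arXiv:2611.19999, 2026.

M. Zuluaga, G. Sergent, A. Krause, and M. Püschel. Active learning for multi-objective optimization. In *ICML*, 2013.

## A THE PSEUDOCODE OF FEDCOPRO

```
Input: features, kernel, K, B, σ, δ.
X_1 ← all clients;  C_1 ← ∅.
for j = 1, 2, ... do
    Δ_j ← 2^(−j);  f_j ← K − |C_j|;  m_j ← max{1, f_j}.
    Find the first length n_j whose probe list D_j satisfies (2).
    for each of the n_j rounds do
        if |Y| ≤ K then select Y forever.
        if f_j ≥ 1 or there is no probe then select C_j and the probes
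        else select a plausible set of phase j−1 containing the probe.
        Update the rectangles.
    Compute the estimates, record their squares, and build the hedge H_j.
    C_{j+1} ← a smallest plausible set.
    if H_j = ∅ then X_{j+1} ← union of the plausible sets
    else X_{j+1} ← X_j.
```

## B PROOFS OF THEORETICAL RESULTS

We start with two facts that hold for any number $M\ge2$ of objectives. Recall that $a=M/(M-1)$.

**Lemma B.1.** *(a) If every coordinate of every mean moves by at most $\Delta$, then $V(A)$ changes by at most $M\Delta$.*

*(b) For $1\le k\le N$, we have $V_k-V_{k-1}\le k^{-a}$. Hence $\lambda(f)\le4f/K^a$ for $f\le K/2$.*

*Proof.* (a) Move one coordinate of all the means at a time. Each fibre of the covered region parallel to that axis is an interval starting at $0$, and its length changes by at most $\Delta$. Integrating over the other coordinates bounds each of the $M$ steps by $\Delta$.

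(b) Take a set of exactly $k$ clients attaining $V_k$. Let $E_i$ be the region covered by member $i$ and by no other member, and let $\pi_\ell$ delete coordinate $\ell$.

For fixed $\ell$, the sets $\pi_\ell E_i$ are pairwise disjoint. Otherwise there would be points $y\in E_i$ and $y'\in E_{i'}$, with $i\neq i'$, that differ only in coordinate $\ell$, say with $y\preceq y'$. Then $i'$ would cover $y$, a contradiction. Thus $\sum_i|\pi_\ell E_i|\le1$.

The inequality of Loomis & Whitney (1949) states that $|E|^{M-1}\le\prod_\ell|\pi_\ell E|$. Together with the AM–GM inequality, it gives
$$\sum_i|E_i|^{1/a}\le\sum_i\frac1M\sum_\ell|\pi_\ell E_i|\le1.$$
Some member therefore has $|E_i|\le k^{-a}$, and deleting it proves the first claim. Summing over $K-f<k\le K$ and using $2^a\le4$ proves the second. ∎

**The proof of Theorem 5.1.** *Confidence.* Condition on the history at the start of phase $j$, which determines the probes and their rounds. Consider the utility in the fixed model. Write $D_j=(i_1,\dots,i_L)$ and $\mathbf q=(\mathbf K_{D_j}+\sigma^2I)^{-1}\mathbf k_{D_j}(i)$. Expanding the square gives
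$$\Big\|\kappa(\mathbf x_i,\cdot)-\sum_bq_b\kappa(\mathbf x_{i_b},\cdot)\Big\|^2+\sigma^2\|\mathbf q\|^2=\sigma_u^2(i\mid D_j).$$
The ridge estimate thus has bias at most $B\sigma_u(i\mid D_j)$, and its noise is $\sigma_u(i\mid D_j)$-sub-Gaussian. Its error exceeds $w_i$ with probability at most $\delta/(8Nj^2)$. The same argument applies to validity.

In the GP model, condition instead on the history at the end of the phase. Then $u_i$ is Gaussian with mean $\hat u_i$. Its variance is at most $\sigma_u^2(i\mid D_j)$, because the history includes the probes. The same failure bound follows.

The successive observed noises of one client form a $\bar\sigma$-sub-Gaussian martingale difference sequence in each coordinate. Its $n$-th sample-mean square therefore fails in a given coordinate with probability at most $\delta/(8Nn^2)$. Summing over both kinds of squares, both coordinates, all clients and all indices gives $\mathbb P(\mathcal G^c)\le4\cdot\frac{\delta}{8}\cdot\frac{\pi^2}6<\delta$.

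*Phase length.* For any list $(i_1,\dots,i_L)$, let $z_b=\sigma_u^2(i_b\mid i_1,\dots,i_{b-1})\in[0,1]$. Successive Schur complements give $\sum_b\log(1+\sigma^{-2}z_b)\le2\gamma_L$ (Srinivas et al., 2010, Lemma 5.3). Also $z\le\log(1+\sigma^{-2}z)/\log(1+\sigma^{-2})$ on $[0,1]$. For validity, the corresponding log-determinant is at most $d\log(1+L/d)$, since the Gram matrix has rank at most $d$ and trace at most $L$. Consequently,
$$\sum_{b=1}^Lw_j^2(i_b\mid i_1,\dots,i_{b-1})\le\beta_jG_L. \tag{6}$$

Suppose that $n$ is rejected. If $|D|>m_jn$, apply (6) to the first $m_jn$ entries. Each had width greater than $\Delta_j$ when appended, so (3) follows.

Otherwise $|D|\le m_jn$ and the second condition in (2) fails. Every $i\in\mathcal S$ was appended $n$ times, each time with width at least $w_i>\Delta_j$. Hence
$$\beta_jG_{m_jn}\ge n\sum_{i\in\mathcal S}w_i^2\ge n\Delta_j\sum_{i\in\mathcal S}w_i>m_jn\Delta_j^2/648.$$
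Finally, $\gamma_n\le\frac N2\log(1+n/\sigma^2)$. Thus $G_n/n\to0$, and (3) fails for large $n$. ∎

**The proof of Theorem 5.2.** Drop the index $j$. A client $i\in\mathcal S$ marks at most $2w_i/\Delta+2\le4w_i/\Delta$ cells in each coordinate. By (2),
$$|\mathcal H|\le9\sum_{i\in\mathcal S}w_i/\Delta\le m/72.$$

Let $\tilde V$ be the area computed from the true means on $\mathcal S$ and the estimates on $\mathcal X\setminus\mathcal S$. Lemma B.1(a) gives $|V-\tilde V|\le2\Delta$ on subsets of $\mathcal X$.

Let $U$ and $\hat U$ be the regions covered by $\mathcal S$ under $h$ and $\hat h$. Let $W_A$ be the region covered by $A\setminus\mathcal S$ under $\hat h$. For admissible $A$,
$$\tilde V(A)-\tilde V(\mathcal H)=|(W_A\setminus W_{\mathcal H})\setminus U|,\qquad \hat V(A)-\hat V(\mathcal H)=|(W_A\setminus W_{\mathcal H})\setminus\hat U|.$$
These two numbers differ by at most the area of $Z=(W_{\mathcal X}\setminus W_{\mathcal H})\cap(U\triangle\hat U)$.

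A point of $U\triangle\hat U$ has a coordinate that lies between the true and estimated values of that coordinate for some $i\in\mathcal S$. On $\mathcal G$, this coordinate lies in a marked cell. So $Z$ is contained in the marked vertical and horizontal strips.

Let $\phi(z)$ be the largest $\hat u$ among resolved clients with $\hat v\ge z$, truncated to $[0,1]$. Set $\phi(z)=0$ if there is no such client. The function $\phi$ is nonincreasing. In a marked vertical strip $I_e\times(0,1]$, the region $W_{\mathcal X}$ has height at most $\phi((e-1)\Delta)$. By construction, $W_{\mathcal H}$ contains $I_e\times(0,\phi(e\Delta)]$. The part of $Z$ in the marked vertical strips therefore has area at most
$$\Delta\sum_e\big(\phi((e-1)\Delta)-\phi(e\Delta)\big)\le\Delta.$$
The horizontal strips are symmetric, so $|Z|\le2\Delta$.

Put $\xi=\tilde V(\mathcal H)-\hat V(\mathcal H)$, which does not depend on $A$. We have shown that $|V(A)-\hat V(A)-\xi|\le4\Delta$ for every admissible $A$. Applying this to $A$ and $A'$ gives (4). ∎

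**The proof of Lemma 5.3.** Monotonicity and $\lambda(0)=0$ are immediate. Since $V(\mathcal P)=V(\mathcal N)$, we have $\lambda(f)=0$ for $f\le K-p$. The upper bound is Lemma B.1(b).

For convexity, we show that $V_{k-1}+V_{k+1}\le2V_k$. Keep one client for each $\preceq$-maximal mean. Sort these clients by increasing validity, and hence by decreasing utility. Choose sets $A,A'$ of such clients attaining $V_{k-1}$ and $V_{k+1}$. Merge them into a sorted list, keeping repetitions. The odd and even positions define sets $O$ and $E$, each of size at most $k$.

The entries that cover a given point are consecutive. If there are $n$ of them, the point is covered by exactly $\min\{n,2\}$ of the sets $O,E$ and by at most $\min\{n,2\}$ of the sets $A,A'$. Integration gives $V(A)+V(A')\le V(O)+V(E)\le2V_k$. ∎

**The proof of Theorem 5.4.** We use induction. For $j=1$, the claims follow from $\mathcal X_1=\mathcal N$, $r\le1$ and $f_1=K$.

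Assume the claims for phase $j$, and suppose that this phase is completed. We first show that
$$g_j\ge2|\mathcal H_j|. \tag{7}$$
This is trivial if $\mathcal H_j$ is empty. Otherwise Theorem 5.2 gives $m_j\ge72$, so $m_j=f_j$ and $2|\mathcal H_j|\le f_j/36$. By (b), $\lambda(f_j)\le r(\mathcal C_j)\le36\Delta_j$. Convexity now yields $\lambda(2|\mathcal H_j|)\le\Delta_j$, which is (7).

Next, every admissible $A$ with $r(A)\le\Delta_j$ is plausible. Indeed, for any admissible $A'$, (4) gives
$$\hat V(A')-\hat V(A)\le V(A')-V(A)+8\Delta_j\le9\Delta_j.$$
If $\mathcal H_j=\emptyset$, every feasible set of regret at most $\Delta_j$ is admissible by (a), so it lies in $\mathcal X_{j+1}$. If $\mathcal H_j\ne\emptyset$, nothing is eliminated. This proves (a) for $j+1$.

Let $A^0$ attain $V_{K-g_j}$. Then $r(A^0)\le\Delta_j$, so $A^0\subseteq\mathcal X_j$. By (7), the set $A^1=A^0\cup\mathcal H_j$ has size at most $K-g_j/2$. It is admissible and has regret at most $\Delta_j$, so it is plausible. The minimality of $\mathcal C_{j+1}$ and (7) give (c) for $j+1$.

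Any plausible $A$ has $\hat V(A)\ge\hat V(A^1)-9\Delta_j$. By (4),
$$r(A)\le r(A^1)+17\Delta_j\le36\Delta_{j+1}.$$
It remains to check that every set selected in phase $j+1$ contains a plausible set. This is clear whenever the core is selected. Otherwise $f_{j+1}=0$, and (c) forces $\mathcal H_j=\emptyset$. Every client of $\mathcal X_{j+1}$ then belongs to a plausible set, and the algorithm selects such a set. This proves (b).

Finally, on $\mathcal G$ every client of $\mathcal X_j\setminus\mathcal Y$ is strictly dominated within $\mathcal X_j$. Following a chain of dominating clients leads into $\mathcal Y$, so $V(\mathcal Y)=V(\mathcal X_j)$. By (a), $V(\mathcal X_j)\ge V_K$. Commitment therefore incurs no regret. ∎

**The proof of Theorem 5.5.** Work on $\mathcal G$. Fix $T$ and $m$, and put $\Lambda=\beta_TG_{mT}/m$.

The sequence $G_n$ is nondecreasing and subadditive. For its first term, subadditivity follows from concavity. For $\gamma_n$, it follows from Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.

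Let $t_j$ be the number of rounds of phase $j$ played by time $T$ and before commitment. Only phases $j\le T$ can have $t_j>0$. If $t_j\ge2$, the length $t_j-1$ was rejected. Hence (3) gives
$$t_j\le1+\frac{648\,\beta_TG_{m_jT}}{m_j\Delta_j^2}.$$

Let $z>0$ satisfy $z\ge\lambda(m-1)$, and consider a phase with $\Delta_j\ge z$. Then $g_{j-1}\ge m-1$, and Theorem 5.4(c) gives
$$m_j\ge\max\{1,(m-1)/2\}\ge m/3.$$
It follows that $G_{m_jT}/m_j\le3G_{mT}/m$. For $m_j\le m$ this uses monotonicity, and for $m_j>m$ it uses $G_{m_jT}\le\lceil m_j/m\rceil G_{mT}$.

We have $\sum_j\Delta_j\le1$ and $\sum_{\Delta_j\ge z}\Delta_j^{-1}\le2/z$. By Theorem 5.4(b), the total regret of these phases is at most
$$\sum_{j:\Delta_j\ge z}36\Delta_jt_j\le36\Big(1+\frac{3888\,\Lambda}z\Big). \tag{8}$$

(i) All other rounds together cost at most $36zT$. Take $z=\lambda(m-1)+\sqrt{\Lambda/T}$.

(ii) Let $J$ be the first index with $\Delta_J<\epsilon/4$, so that $\Delta_J\ge\epsilon/8$. By (8) with $z=\epsilon/8$, phases $1,\dots,J$ cost $O(1+\Lambda/\epsilon)$. Put $n_0=\lfloor16\bar\sigma^2\beta_T/\epsilon^2\rfloor+1$. We claim that, within the horizon, at most $n_0$ further rounds precede commitment.

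Suppose that $n_0$ such rounds have been played, and let $i$ be a current candidate. There are two cases.

- If $i$ was resolved in a completed phase $j\ge J$, a square of half-side at most $\Delta_j<\epsilon/4$ was recorded for it.
- Otherwise $i\in\mathcal S_j\subseteq\mathcal H_j\subseteq\mathcal C_{j+1}$ for every completed phase $j\ge J$. Theorem 5.4(c) gives $f_{j+1}\ge1$ for these phases. So $i$ was selected in all $n_0$ rounds, and its latest sample-mean square has half-side at most $\bar\sigma\sqrt{\beta_T/n_0}<\epsilon/4$.

Thus the rectangle of every candidate has sides shorter than $\epsilon/2$.

Since $p\le K$ and $r(\mathcal P)=0$, Theorem 5.4(a) shows that all clients of $\mathcal P$ are candidates. A candidate $i\notin\mathcal P$ is exceeded by at least $\epsilon$ in both coordinates by some $i'$. By following dominating clients, we may take $i'\in\mathcal P$. Then $\max R(i)\prec\min R(i')$. Hence $\mathcal Y\subseteq\mathcal P$, and the algorithm commits.

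Each of the extra rounds costs at most $36\Delta_{J+1}<5\epsilon$. Their total is $O(\bar\sigma^2\beta_T/\epsilon)$, which also absorbs the additive constant.

(iii) Apply (8) with $m=1$ and $z=r_{\min}/36$. Every later selection has regret below $r_{\min}$ and is therefore optimal. ∎

**The proof of Corollary 5.6.** We write $K^a$, with $a=2$ here, so that the calculation can be reused. Let $\Gamma=\beta_TG_{KT}$. Taking $m=s$ in Theorem 5.5(i) gives $O(1+\sqrt{\Gamma T/s})$.

Alternatively, let $z=(K^{2a}\Gamma/T)^{1/3}$ and $m=1+\lfloor\min\{z,K/2\}\rfloor\le K$. Then
$$T\lambda(m-1)\le4\Big(\frac{\Gamma T^2}{K^a}\Big)^{1/3},\qquad\sqrt{\frac{\Gamma T}m}\le\Big(\frac{\Gamma T^2}{K^a}\Big)^{1/3}+\sqrt{\frac{2\Gamma T}K}.$$
These two choices and the trivial bound $T$ give $O(\Psi(\Gamma))$.

For (5), apply Theorem 5.5(ii) with $m=1$ and with
$$m=\max\big\{s,\ 1+\lfloor\min\{K/2,K^a\epsilon/32\}\rfloor\big\}.$$
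The latter choice satisfies $\lambda(m-1)\le\epsilon/8$ and $m\ge\mu(\epsilon)/64$. ∎

**The proof of Theorem 5.7.** We give the construction for $M$ objectives, with $\mu(z)=\min\{K,s+K^az\}$. The theorem is the case $M=2$. Constants $c_M>0$ depend only on $M$.

*Step 1: directions.* Put $\rho=d-2$ and $Q=\max\{8K,\rho\}$. There are unit vectors $\mathbf z_1,\dots,\mathbf z_Q\in\mathbb R^\rho$ such that
$$\mathbf z_i\cdot\mathbf z_j\le\tfrac12\quad(i\ne j),\qquad\frac1Q\sum_{j=1}^Q(\mathbf z_i\cdot\mathbf z_j)^2\le\frac5\rho\quad\text{for all }i. \tag{9}$$
If $Q=\rho$, take an orthonormal basis. Otherwise $Q=8K$, and we draw the vectors independently and uniformly from $\{\pm\rho^{-1/2}\}^\rho$. By Hoeffding's inequality, the first condition fails with probability at most $\binom Q2e^{-\rho/8}<1/2$.

Given $\mathbf z_i$, the variables $\zeta_j=\sqrt\rho\,\mathbf z_i\cdot\mathbf z_j$ for $j\ne i$ are independent and $1$-sub-Gaussian, so $\mathbb Ee^{\zeta_j^2/4}\le\sqrt2$. Markov's inequality gives
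$$\mathbb P\Big(\sum_{j\ne i}\zeta_j^2>4Q\Big)\le2^{Q/2}e^{-Q}\le e^{-Q/2}.$$
Outside these events, each average in (9) is at most $1/Q+4/\rho\le5/\rho$. Since $Qe^{-Q/2}<1/2$, suitable vectors exist.

*Step 2: instances.* Fix $0<\Delta\le1/8$. There are $Q$ *challengers* and $p-1$ *anchors*. In instance $j\in\{1,\dots,Q\}$, every coordinate of the mean of challenger $i$ equals $\frac12+\Delta\,\mathbf z_i\cdot\mathbf z_j$. In a reference instance $0$, all these coordinates equal $\frac12$.

Let $L=\lceil(MK)^{1/(M-1)}\rceil$. The vectors in $\{1,\dots,L\}^M$ have at most $ML$ different coordinate sums, so at least $L^{M-1}/M\ge K$ of them share a sum. Choose $p-1$ such vectors $\mathbf g$. In every instance, the anchors have the means
$$(3/4,0,\dots,0)+\mathbf g/(4L).$$
All observed coordinates are independent Bernoulli variables.

In instance $j\ge1$, the Pareto set consists of the anchors and challenger $j$, and the gap is at least $\Delta/2$. In particular, $V_K=V(\mathcal N)$.

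For $M=2$, these are linear instances. Let $\mathbf b_i$ be the mean of client $i$ in instance $0$, and set $\mathbf z_i=0$ for anchors. Use the features $(\mathbf b_i,\mathbf z_i)/\sqrt3$. Objective $\ell$ then has parameter $\sqrt3(\mathbf e_\ell,\Delta\mathbf z_j)$, whose norm is below $2$.

*Step 3: the cost of a selection.* Consider the half-open cube of side $1/(4L)$ whose top corner is the mean of an anchor. No other anchor covers any of it, because the vectors $\mathbf g$ have equal sums. No challenger covers any of it, because its first coordinate exceeds $3/4$. Its volume is $(4L)^{-M}\ge c_MK^{-a}$.

In instance $j$, the slab
$$\big(\tfrac12+\tfrac\Delta2,\ \tfrac12+\Delta\big]\times\big(\tfrac14,\tfrac12\big]^{M-1}$$
is covered by challenger $j$ and by no other client. A feasible set with $y$ challengers omits at least $(p-1)-(K-y)=y-s$ anchors. Therefore
$$r(A)\ge c_M\Big(\Delta\,\mathbf 1\{j\notin A\}+K^{-a}\max\{0,y-s\}\Big). \tag{10}$$

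*Step 4: change of measure.* We claim that if
$$\tau=1\qquad\text{or}\qquad\tau\mu(\Delta)\Delta^2\le\frac\rho{160M}, \tag{11}$$
then on some instance $j\ge1$, $\mathrm{Regret}_\tau\ge c_M\Delta\tau/2$ with probability at least $1/2$.

The first selection has the same law in all instances. Some challenger is omitted from it with probability at least $7/8$, which settles the case $\tau=1$.

In the other case, put $n=\tau\mu(\Delta)$. Let $F_j$ be the event that, during the first $\tau$ rounds, challengers are selected at most $n$ times in total and $j$ is selected at least $\tau/2$ times.

Outside $F_j$, the claimed regret in instance $j$ follows from (10). This is immediate if $j$ is selected fewer than $\tau/2$ times. If instead the total exceeds $n$, then $\mu(\Delta)<K$, so $n=\tau(s+K^a\Delta)$. The second term of (10) then sums to at least $c_M\Delta\tau$.

Truncate the algorithm by halting it just before a selection would take the total above $n$. This does not change the probability of any $F_j$, provided a halted run counts as lying outside $F_j$. Let $P_j$ be the law of the truncated run in instance $j$. At most $2K$ of the events $F_j$ can occur together, so $Q^{-1}\sum_jP_0(F_j)\le1/4$.

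For $|\eta|\le1/8$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\eta)\big)=-\tfrac12\log(1-4\eta^2)\le4\eta^2.$$
Let $N_i$ count the selections of challenger $i$ in the truncated run. The chain rule for relative entropy, (9) and (11) give
$$\frac1Q\sum_j\mathrm{KL}(P_0\|P_j)\le4M\Delta^2\sum_i\mathbb E_0[N_i]\,\frac1Q\sum_j(\mathbf z_i\cdot\mathbf z_j)^2\le\frac{20Mn\Delta^2}\rho\le\frac18.$$
By Pinsker's and Jensen's inequalities, $Q^{-1}\sum_jP_j(F_j)\le1/4+1/4$. This proves the claim.

*Step 5: parameters.* For (i), put
$$\Delta_*=\max\Big\{\sqrt{\frac\rho{KT}},\ \min\Big\{\Big(\frac\rho{K^aT}\Big)^{1/3},\sqrt{\frac\rho{sT}}\Big\}\Big\}.$$
Then $T\mu(\Delta_*)\Delta_*^2\le2\rho$. To see this, use $\mu\le K$ if the first term is the maximum, and $\mu(\Delta_*)\le s+K^a\Delta_*$ otherwise. So (11) holds with $\tau=T$ and $\Delta=\min\{1/8,\Delta_*/\sqrt{320M}\}$. This gives a lower bound of order $\min\{T,T\Delta_*\}$.

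The choice $\tau=1$, $\Delta=1/8$ gives a lower bound of order $1$, since regret is nondecreasing in time. We have $\Psi(\rho)\le1+2\min\{T,T\Delta_*\}$ and $\rho\ge d/2$. The better of the two choices therefore proves (i).

For (ii), take $\Delta=2\epsilon$ and
$$\tau=\min\Big\{T,\ \max\Big\{1,\Big\lfloor\frac\rho{160M\mu(\Delta)\Delta^2}\Big\rfloor\Big\}\Big\}.$$
The bound follows from Step 4, $\max\{1,\lfloor x\rfloor\}\ge x/2$ and $\mu(2\epsilon)\le2\mu(\epsilon)$.

For (iii), use $K-1$ anchors and fix the utility of every challenger at $1/2$. The utilities are now the same in all instances. The anchors and challenger $j$ still attain $V(\mathcal N)$, and (10) holds with $s=1$. The divergence bound remains valid, so Steps 4 and 5 apply.

*Part (iv).* Use orthonormal features and the three means $(\frac34\pm\Delta,\frac12)$, $(\frac12,\frac34)$ and $(\frac14,\frac14)$, where $\Delta=1/(8\sqrt T)$. Both our gap and the gap in (1) equal $1/4$. Under the plus sign, omitting client 1 costs at least $\Delta/2$ per round. Under the minus sign, selecting it costs $\Delta/2$ per round.

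The chi-square bound shows that the two runs have relative entropy at most $T(2\Delta)^2/(3/16)=1/3$. Their total variation distance is therefore below $1/2$. Consider the event that client 1 is selected at least $T/2$ times. Either it has probability at least $1/4$ under the minus sign, or its complement has probability at least $1/4$ under the plus sign. In both cases the regret on that event is at least $\Delta T/4=\sqrt T/32$. ∎

**The proof of Theorem 5.8.** *Upper bounds.* Modify phase $j$ as follows. Split $\mathcal X_j$ into $\lceil|\mathcal X_j|/m_j\rceil$ groups of at most $m_j$ clients. Use each group as the probes for $\lceil M^2\beta_j/\Delta_j^2\rceil$ rounds. Let $\hat h_i$ be the average of these probe observations, and set $\mathcal H_j=\emptyset$. Record only the cubes of half-side $\Delta_j/M$ around these estimates. The rules for selecting, eliminating and committing are unchanged.

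A cube fails in a given coordinate with probability at most $2e^{-\beta_j/2}=\delta/(4MNj^2)$. All cubes are therefore correct with probability at least $1-\delta$, and Lemma B.1(a) then gives (4). The proof of Theorem 5.4 used convexity only to obtain (7), which is now trivial. So Theorem 5.4 continues to hold.

Since $m_j\le N$, phase $j$ lasts at most $4M^2\beta_jN/(m_j\Delta_j^2)$ rounds. As before, $m_j\ge m/3$ whenever $\Delta_j\ge\lambda(m-1)$. Thus (8) holds with $\Lambda=M^2\beta_TN/m\ge1$, and
$$\mathrm{Regret}_T=O\big(T\lambda(m-1)+\sqrt{\Lambda T}\big).$$
If $p\le K$, every candidate has a cube of half-side below $\epsilon/4$ after the first phase $J$ with $\Delta_J<\epsilon/4$. The algorithm commits by then, so $\mathrm{Regret}_T=O(\Lambda/\epsilon)$ whenever $\lambda(m-1)\le\epsilon/8$. Lemma B.1(b) and the choices of $m$ in the proof of Corollary 5.6 give both upper bounds.

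*Lower bounds.* In the proof of Theorem 5.7, take $\rho=Q=N-p+1$ and orthonormal vectors $\mathbf z_i$. Then $Q\ge8K$, $\rho\ge8N/9$, and (9) holds. Steps 2–5 give both lower bounds on instances with exactly $N$ clients. ∎
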